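\documentclass{article}
\usepackage{amssymb,amsthm,amsmath,enumitem}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{Navigation Functions of Geometry-Independent Degree for 3-D Workspaces with Arbitrarily Intersecting Obstacles\\
{\large Technical Report}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This report constructs navigation functions for bounded 3-D workspaces with $m$ spherical and cylindrical obstacles that may intersect in any pattern. The functions are rational in the robot position and in the usual obstacle product, and their degree is bounded in terms of $m$ alone. If the free space has no cusps, the degree is $O(m^{1+\varepsilon})$ for every $\varepsilon>0$. If in addition the obstacles are all spherical, or meet only in pairs, the degree is $O(m)$, which is the optimal order. When cusps are allowed, the degree is $O(m^{3/2})$ for spheres and full cylinders, and $O(m^4)$ with capped cylinders. The construction applies to all $C^1$ piecewise polynomial obstacle functions of bounded complexity, in every fixed dimension $n\ge3$. We also show that the classical potential used by Lang and Rimon can have a spurious minimum for all large tuning parameters when one sphere meets one cylinder.
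\end{abstract}

\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
A \emph{navigation function} stores the solution of a motion planning problem in a single potential on the robot \emph{free space}. A robot that descends this potential never collides, and it reaches the target from almost every starting point. These guarantees, due to Koditschek and Rimon~\cite{KR}, rest on nondegeneracy of the critical points and on two further properties:
\begin{enumerate}[topsep=2pt,itemsep=2pt]
\item \textbf{Polarity}: the target is the only local minimum.
\item \textbf{Admissibility}: the maximum value is taken exactly on the boundary of the free space.
\end{enumerate}

The classical example is a rescaling of $\gamma_d^k/\beta$, where $\gamma_d$ is the squared distance to the target and $\beta$ is a product of obstacle functions. It is a navigation function among disjoint spheres once $k$ is large~\cite{KR}. Lang and Rimon~\cite{LR} study the same potential in a 3-D spherical room with spherical and cylindrical obstacles. Their main result states that a large $k$ still suffices under three restrictions: no two obstacles are tangent, no three obstacles meet, and intersecting cylinders have equal radii and perpendicular crossing axes. Their threshold for $k$, and hence the degree of the potential, depends on the geometry.

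Beams, joints and clusters violate these restrictions, especially after they are expanded by the radius of a robot. This raises two questions. Can the restrictions be removed while keeping a polynomial formula and using no coordinate transformation? Can the degree be kept bounded as passages become narrow and intersections become degenerate? We answer both affirmatively.

\textbf{Related literature.}
Smooth navigation functions exist on every compact connected manifold with smooth boundary~\cite{KR}, but approximating them gives no degree bound in terms of the number of obstacles. Coordinate transformations handle forests of stars~\cite{RK} and topologically complex 3-D workspaces~\cite{Loizou}. Without a transformation, the classical potential requires curvature conditions~\cite{FK,PKR}, and triple intersections can produce local minima~\cite{FK,LR}. Other methods blend vector fields over a cell decomposition~\cite{LL,AL} or solve a Dirichlet problem numerically~\cite{JMY}. The routing functions of Hong, Rohal, Safey El Din and Schost~\cite{HRSS} are rational Morse functions of geometry-independent degree on the complement of a hypersurface. They may have many attracting critical points in one component, so they are not polar. We know of no earlier geometry-independent degree bound for navigation functions among arbitrarily intersecting obstacles.

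Our proof borrows several ideas. Removing minima along connecting paths is classical in Morse theory~\cite{Milnor}. The paths come from a sweep of the kind used for roadmaps~\cite{Canny,BPR}, and they are counted with the single-cell theorem~\cite{HS,Basu}. The analysis of the base function follows the theory of barrier methods~\cite{FM} and of generic linear objectives~\cite{DIL}. Placing many curves on a hypersurface of low degree is the parameter count of the polynomial method~\cite{GK}; for generic lines, sharp results of this kind go back to~\cite{HH}.

\textbf{Scope and contributions.}
The main result is Theorem~\ref{thm:main}. For $m$ spherical and cylindrical obstacles in 3-D, this report provides:
\begin{itemize}
\item a navigation function for every arrangement and every free target, of degree $O(m^4)$, and of degree $O(m^{3/2})$ when the obstacles are spheres and full cylinders;
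\item the bound $O(m^{1+\varepsilon})$ when the free space has no cusps, with any number of obstacles allowed to meet at a point;
\item the optimal order $O(m)$ when there are no cusps and the obstacles are all spherical or have no triple intersections;
\item an example showing that the statement of~\cite{LR} on pairwise intersections fails for a sphere centered off the axis of a cylinder, so that the classical potential has to be changed.
\end{itemize}
The construction uses full knowledge of the workspace. Its degree is independent of the geometry, but its coefficients are not, and we make no claim about numerical conditioning or travel time.

Section~\ref{sec:workspace} defines the workspaces and states the theorem. Section~\ref{sec:base} counts the local minima of a simple base function, and Section~\ref{sec:chain} connects them to the target by algebraic curves. Section~\ref{sec:unique} removes the minima along these curves and completes the proof. Section~\ref{sec:robot} treats spherical robots, and Section~\ref{sec:conclusions} concludes.

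%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model Workspaces}\label{sec:workspace}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The room and the obstacles of~\cite{LR} are encoded by
\begin{equation}\label{eq:catalog}
\beta_0(x)=r_0^2-\|x\|^2,\qquad \beta_i(x)=\operatorname{dist}(x,T_i)^2-r_i^2\quad(i=1,\dots,m),
\end{equation}
where $T_i\subset\R^3$ is a point for a sphere, a line for a full cylinder, and a segment for a capped cylinder. We work with a larger class.

Fix integers $n\ge3$ and $b\ge2$. A \emph{model workspace} is given by $C^1$ functions $\beta_0,\dots,\beta_m:\R^n\to\R$, with $m\ge1$, and a target $p_d$ at which they are all positive. For each $i$ there is a set $\Sigma_i$, the zero set of a nonzero polynomial of degree at most $b$, such that $\beta_i$ is a polynomial of degree at most $b$ on each component of $\R^n\setminus\Sigma_i$. We call these components \emph{regions}, these polynomials \emph{pieces}, and $\Sigma=\bigcup_i\Sigma_i$ the \emph{seam}. If every $\beta_i$ is a polynomial, we take $\Sigma=\emptyset$. The functions in Eq.~\eqref{eq:catalog} have $b=2$.

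Let $\Omega$ be the component of $\{x:\beta_i(x)>0\text{ for all }i\}$ that contains $p_d$. We assume that it is bounded. The \emph{free space} is $\F=\overline\Omega$, the internal obstacles are the sets $\{\beta_i\le0\}$ with $i\ge1$, and
\[
\beta=\prod_{i=0}^m\beta_i,\qquad \gamma_d(x)=\|x-p_d\|^2 .
\]
The workspace is \emph{cusp-free} if for every $x\in\partial\Omega$ there is a vector $\xi$ with
\begin{equation}\label{eq:cusp}
\nabla\beta_i(x)\cdot\xi>0\quad\text{whenever }\beta_i(x)=0 .
\end{equation}
Any number of obstacles may pass through $x$. Where only two of the surfaces in Eq.~\eqref{eq:catalog} meet, the condition fails only if they are tangent with opposite normals.

\subsection{Navigation Function Construction}
A \emph{navigation function} is a map $\psi:\F\to[0,1]$ with the following properties.
\begin{enumerate}[itemsep=1pt]
\item It extends to a neighborhood of $\F$, where it has a locally Lipschitz gradient and is analytic off $\Sigma$.
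\item Its only local minimum is $p_d$, where $\psi=0$ and the Hessian is positive definite.
\item Its other critical points in $\Omega$ are finitely many nondegenerate saddles, all off $\Sigma$.
\item It equals $1$ exactly on $\partial\Omega$.
\end{enumerate}
Thus $\psi$ is analytic for polynomial obstacles, and for capped cylinders it has the regularity of the encoding in~\cite{LR}. Trajectories of $\dot x=-\nabla\psi$ in $\Omega$ stay in compact sublevel sets. They converge to $p_d$ unless they start on the stable manifold of a saddle, which has measure zero.

\begin{theorem}\label{thm:main}
For every model workspace there are polynomials $A,B,Q$ such that
\begin{equation}\label{eq:psi}
\psi=\frac{A+B\beta}{A+(B+Q)\beta}
\end{equation}
has a positive denominator on $\F$ and is a navigation function. The degrees of $A,B,Q$ can be taken to be
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
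\item $O(m^{1+\varepsilon})$ for every $\varepsilon>0$, if the workspace is cusp-free;
\item $O(m)$, if it is cusp-free and either the room and all obstacles are spheres encoded by Eq.~\eqref{eq:catalog}, or no point of $\F$ belongs to $n$ internal obstacles;
\item $O(m^{n/(n-1)})$, if every $\beta_i$ is a polynomial;
\item $O(m^{n+1})$ in all cases.
\end{enumerate}
The implied constants depend only on $n$ and $b$, and on $\varepsilon$ in part \textup{(a)}.
\end{theorem}

\textbf{Optimality of the degree.} The pieces of $\beta$ have degree $O(m)$, so the same bounds hold for the numerator and denominator of $\psi$. Conversely, let $P/P'$ be any rational navigation function for $m$ disjoint balls inside a spherical room. The nonzero polynomial $P'-P$ vanishes on $m+1$ distinct spheres, so its degree is at least $2m+2$. Hence the degree of $\psi$ has the optimal order in part (b) and is within a factor $O(m^\varepsilon)$ of it in part (a).

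We will take $\psi=\hat\varphi/(1+\hat\varphi)$, where
\begin{equation}\label{eq:phi}
\hat\varphi=(1+w\cdot x)\left[\Big(\ell+W+\frac{\mu}{\beta}\Big)\frac{\Gamma}{\Gamma+\delta}+\eta h\right].
\end{equation}
Here $\ell+\mu/\beta$ is a base function that may have many local minima. The polynomial $\Gamma$ vanishes on a chain of closed curves that ends at the target, and the small polynomial $W$ moves every local minimum onto this chain. The factor $\Gamma/(\Gamma+\delta)$ creates a narrow valley along the chain, and $\eta h$ makes its floor descend to the target. The first factor removes degenerate saddles.

\subsection{A Local Minimum of the Classical Potential}
\begin{claim}\label{cl:counter}
There is a 3-D spherical room with one sphere and one full cylinder, and with no tangencies or triple intersections, in which $\gamma_d^k/\beta$ has a local minimum other than $p_d$ for all large $k$.
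\end{claim}
\begin{proof}
Take $r_0=10$, $p_d=(-2,-1,0)$ and
\[
\beta_1=(x_1+1)^2+x_2^2-1,\qquad \beta_2=x_1^2+(x_2+2)^2+x_3^2-4 .
\]
Then $\beta_1(p_d)=\beta_2(p_d)=1$, and the complement of the obstacles in the room is connected. The center of the sphere is at distance $\sqrt5\in(1,3)$ from the axis, so the two surfaces cross transversally. Expanding gives
\[
\gamma_d-5=2\beta_1+\tfrac12\beta_2+\tfrac12x_3^2-\tfrac32(x_1^2+x_2^2).
\]
Near the origin, $|x_1|+|x_2|=O(|\beta_1|+|\beta_2|+x_3^2)$. The origin is therefore a strict local minimum of $\gamma_d$ on $\F$. Choose a small ball $\mathbb B$ about it and a point $y\in\Omega\cap\mathbb B$ with $\gamma_d(y)<\min_{\F\cap\partial\mathbb B}\gamma_d$. Since $\beta$ is bounded, for large $k$ the value of $\gamma_d^k/\beta$ at $y$ is below its infimum on $\Omega\cap\partial\mathbb B$. The function tends to infinity on $\partial\Omega$, so it has a local minimum inside $\Omega\cap\mathbb B$.
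\end{proof}

The argument applies to any continuous $\beta$ that is positive in $\Omega$ and zero on $\partial\Omega$, so merging the obstacles does not help. The step of~\cite[Section~3.3]{LR} that fails here is the formula for $D^2(\beta_i\beta_j)$, which uses the Hessian $2I$ for both obstacles. A cylinder has zero second derivative along its axis.

\subsection{Conventions and Stability of Saddles}
In counts and degrees, implied constants depend only on $n,b$ and, where present, $\varepsilon$. In local analytic estimates they may depend on all data already fixed, but not on the small parameter under study. The letter $\kappa$ denotes a positive constant of this second kind, and $u\asymp v$ means that $u=O(v)$ and $v=O(u)$.

We use standard facts about semialgebraic sets from~\cite{BCR,BPR}: stratification into analytic manifolds, curve selection, semialgebraic choice, and Sard's theorem for semialgebraic $C^1$ maps. A set is \emph{elementary} if it is described by $O(1)$ polynomials of degree $O(1)$. An elementary set has $O(1)$ connected components. These components, its closure and its projections are elementary, and two points of one component are joined in it by an elementary arc.

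The functions we construct have locally Lipschitz gradients in $\Omega$ and are smooth off $\Sigma$. A critical point of such a function $f$ is a \emph{robust saddle} if there are vectors $\xi_+,\xi_-$ such that $\pm\xi_\pm^TD^2f\,\xi_\pm\ge1$ at all nearby points off $\Sigma$. A robust saddle is neither a local minimum nor a local maximum. Near a critical point the gradient is small and the Hessian is bounded. The notion is therefore unchanged by smooth changes of coordinates and, where $f>0$, by passing to $\log f$.

\begin{claim}\label{cl:stable}
Let such an $f$ be semialgebraic and tend to $+\infty$ at $\partial\Omega$. Then $\|\nabla\log f\|$ and $\|\nabla f\|$ tend to infinity at $\partial\Omega$. Suppose also that $X$ is closed in $\Omega$ and that all critical points of $f$ in $X$ are robust saddles. Then the same holds for $f+e$, and for $\log f+e$ if $f>0$ on $X$, whenever $e$ is smooth near $X$ and its first and second derivatives are sufficiently small on $X$.
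\end{claim}
\begin{proof}
If $\|\nabla\log f\|$ were bounded on a sequence tending to $\partial\Omega$, curve selection would give a curve of finite length, ending on $\partial\Omega$, on which it is bounded. Then $\log f$ would be bounded on this curve, a contradiction.

The critical points in $X$ thus form a compact set. Cover it by finitely many neighborhoods from the definition of a robust saddle. On the rest of $X$ the gradient is bounded away from zero. A small perturbation preserves this bound and, up to a factor, the Hessian inequalities.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Base Function and Its Local Minima}\label{sec:base}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Let $\ell(x)=c_0+c\cdot x$ with $c\ne0$, where $c_0$ is large enough that $\ell>0$ on $\F$. The \emph{base function} is
\[
f_0=\ell+\mu/\beta,\qquad \mu>0 .
\]
Let $Y$ be its set of local minima in $\Omega$. This set is nonempty because $f_0\to\infty$ at $\partial\Omega$. When $Y$ is finite, let $E(Y)$ be the least degree in which polynomials interpolate arbitrary values on $Y$. This section bounds $|Y|$ and $E(Y)$.

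\subsection{General Workspaces}
\begin{claim}\label{cl:base}
For almost every $c$ and all sufficiently small $\mu$, the critical points of $f_0$ are finite in number, nondegenerate, and outside $\Sigma\cup\{p_d\}$, and none is a local maximum. Moreover $|Y|=O(m^{2n})$ and $E(Y)=O(m^{n+1})$. If $\Sigma=\emptyset$, then $|Y|=O(m^n)$ and $E(Y)=O(m)$.
\end{claim}
\begin{proof}
Put $u=1/\beta$. The critical points solve $\nabla u=-c/\mu$. The critical values of $\nabla u$ on $\Omega\setminus\Sigma$, together with its values on $(\Sigma\cap\Omega)\cup\{p_d\}$, form a semialgebraic null set. Almost every ray from the origin meets this set in finitely many points. Hence for small $\mu$ the critical points are nondegenerate and avoid $\Sigma\cup\{p_d\}$. They form a discrete semialgebraic set, which is finite.

If local maxima existed for arbitrarily small $\mu$, semialgebraic choice would give a $C^1$ family $x(\mu)$ of them on an interval $(0,\mu_0)$. Differentiating $c+\mu\nabla u=0$ gives
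\[
\frac{d}{d\mu}u(x(\mu))=-\nabla u^T(\mu D^2u)^{-1}\nabla u>0 .
\]
So $x(\mu)$ stays in a compact subset of $\Omega$ as $\mu\to0$. This contradicts $\mu\nabla u=-c$.

The set $\R^n\setminus\Sigma$ has $O(m^n)$ components~\cite{BPR}. On one of them, the local minima form a set $Y'$ of nonsingular zeros of the polynomial map $G=\beta^2c-\mu\nabla\beta$, which has degree $O(m)$. B\'ezout's theorem gives $|Y'|=O(m^n)$. For $a\in Y'$ write $G(x)=M_a(x)(x-a)$ with $M_a(x)=\int_0^1DG(a+\tau(x-a))\,d\tau$. The polynomial $e_a=\det M_a/\det M_a(a)$ has degree $O(m)$, equals $1$ at $a$, and vanishes on the rest of $Y'$. This settles the case $\Sigma=\emptyset$.

In general, the common zero set of $1-\sum_{a\in Y'}e_a$ and of the coordinates of all the maps $e_a(x)(x-a)$ is exactly $Y'$. So for each point outside $Y'$, some polynomial of degree $O(m)$ vanishes on $Y'$ but not at that point. Multiplying one factor for each of the $O(m^n)$ components gives $E(Y)=O(m^{n+1})$.
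\end{proof}

\subsection{Cusp-Free Workspaces}
Assume in this subsection that the workspace is cusp-free. Let $\mathcal P$ be the set of the $O(m)$ pieces of the functions $\beta_i$. Partition $\partial\Omega$ into finitely many connected semialgebraic analytic manifolds, called strata, such that the zero set of each piece and the closure of each region either contain a stratum or miss it. On a stratum $S$ the active set $I=\{i:\beta_i=0\}$ is constant and nonempty.

For $v\in S$, let $\mathcal N(v)\subset(T_vS)^\perp$ be the convex cone generated by $\nabla\beta_i(v)$, $i\in I$. Call $v$ \emph{stationary} if $c\in\mathcal N(v)$. For almost every $c$, every stationary point has two properties:
\begin{enumerate}[label=(G\arabic*),itemsep=1pt]
\item $c$ is an interior point of $\mathcal N(v)$ in $(T_vS)^\perp$; in particular, the active gradients span $(T_vS)^\perp$.
\item $v$ is a nondegenerate critical point of $\ell|_S$.
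\end{enumerate}
Indeed, the boundary of $\mathcal N(v)$ in $(T_vS)^\perp$ has dimension less than $n-\dim S$, so the union of these boundaries over $v\in S$ has dimension less than $n$. Property (G2) follows from Sard's theorem. Fix such a $c$ that also satisfies Claim~\ref{cl:base}.

\begin{claim}\label{cl:stationary}
There are finitely many stationary points, and $O(m^{n-1})$ of them lie on strata of positive dimension. Arbitrary values on all stationary points can be interpolated in degree $O(m)$.
\end{claim}
\begin{proof}
For a stationary point $v\in S$, let $J(v)$ be the set of pieces vanishing at $v$. They vanish on $S$, and by (G1) their gradients span $(T_vS)^\perp$. Hence some $r=n-\dim S$ of them define $S$ transversally near $v$. By (G2), $v$ gives a nonsingular solution of the Lagrange system of these $r$ polynomials. Each such system has $O(1)$ nonsingular solutions, and there are $O(m^r)$ systems. This proves the first sentence.

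The $r$ polynomials can be taken from any fixed basis of the linear span of $J(v)$, and this span has dimension $O(1)$. So only $O(1)$ stationary points share the same set $J(v)$. The polynomial
\[
\prod_{P\in\mathcal P\setminus J(v)}P(x)\prod_{v'\ne v,\ J(v')=J(v)}\|x-v'\|^2
\]
has degree $O(m)$ and is nonzero at $v$. It vanishes at every other stationary point $v'$ with $|J(v')|\ge|J(v)|$. If the points are ordered by $|J(v)|$, the evaluation matrix of these polynomials is triangular with nonzero diagonal.
\end{proof}

\begin{claim}\label{cl:count}
For all sufficiently small $\mu$, we have $|Y|=O(m^{n-1})$ and $E(Y)=O(m)$.
\end{claim}
\begin{proof}
With $\sigma=\mu/\beta(x)$, a critical point $x$ satisfies
\begin{equation}\label{eq:crit}
\nabla\ell=\sum_{i=0}^m\frac{\sigma}{\beta_i(x)}\nabla\beta_i(x).
\end{equation}
Let $\mu\to0$ and $x\to v$ along a sequence of critical points. Then $v\in\partial\Omega$, because $c\ne0$. Let $S$ and $I$ be the stratum and active set of $v$. Multiplying Eq.~\eqref{eq:crit} by the vector $\xi$ of Eq.~\eqref{eq:cusp} at $v$ gives $c\cdot\xi\ge\kappa\sum_{i\in I}\sigma/\beta_i$. So the ratios $\sigma/\beta_i$ are bounded, $\sigma\to0$, and $v$ is stationary. We show that for small $\mu$ at most one critical point lies near $v$.

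Choose analytic coordinates $(t,z)$ centered at $v$, with $S=\{z=0\}$. For $i\in I$, the pieces of $\beta_i$ whose regions touch $v$ vanish on $S$ and have a common gradient along $S$. Therefore
\begin{equation}\label{eq:local}
\beta_i=\nu_i(t)\cdot z+O(\|z\|^2),\qquad \partial_t\beta_i=O(\|z\|),\qquad \partial_t^2\beta_i=O(\|z\|),
\end{equation}
where $\nu_i$ is analytic and second derivatives are taken off $\Sigma$. As a point of $\Omega$ tends to $v$, every limit $\zeta$ of $z/\|z\|$ satisfies $\nu_i(0)\cdot\zeta\ge0$ for all $i\in I$. By (G1) this implies $\partial_z\ell(0)\cdot\zeta>0$. Thus $z\cdot\partial_z\ell\asymp\|z\|$ in $\Omega$ near $v$.

Writing Eq.~\eqref{eq:crit} in these coordinates and multiplying by $(0,z)$ gives
\[
z\cdot\partial_z\ell=|I|\sigma+O(\|z\|^2+\sigma\|z\|),
\]
so $\|z\|\asymp\sigma$. Since $\sigma/\beta_i$ is bounded and $\beta_i=O(\|z\|)$, also $\beta_i\asymp\sigma$ for $i\in I$. From $\mu=\sigma\beta$ we obtain $\sigma\asymp\rho$, where $\rho=\mu^{1/(|I|+1)}$. Hence there is a constant $L$ such that, for each fixed $\tau>0$ and all small $\mu$, the critical points near $v$ lie in the open convex set
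\[
\mathcal D=\{(t,z):\ \|t\|<\tau,\ \ \|z\|<L\rho,\ \ \nu_i(0)\cdot z>\rho/L\ \text{ for }i\in I\}.
\]
If $\tau$ is small, then $\beta_i\asymp\rho$ for $i\in I$ and $\mu/\beta\asymp\rho$ throughout $\mathcal D$. Off the seam,
\[
D^2\frac\mu\beta=\frac\mu\beta\left[\nabla\log\beta\,(\nabla\log\beta)^T+\sum_{i=0}^m\left(\frac{\nabla\beta_i\nabla\beta_i^T}{\beta_i^2}-\frac{D^2\beta_i}{\beta_i}\right)\right].
\]
The vectors $\nu_i(0)$ span the $z$-space. Together with Eq.~\eqref{eq:local}, this gives on $\mathcal D\setminus\Sigma$
\[
D^2f_0=\begin{pmatrix}H+O(\tau+\rho)&O(1)\\ O(1)&H'\end{pmatrix},
\]
where all eigenvalues of $H'$ are at least $\kappa/\rho$, and $H$ is the invertible Hessian of $\ell|_S$ at $v$.

An average of such matrices has the same form. Its Schur complement is $H+O(\tau+\rho)$, so its inverse is uniformly bounded when $\tau$ and $\mu$ are small. Integration along segments now gives $\|\nabla f_0(y)-\nabla f_0(y')\|\ge\kappa\|y-y'\|$ for almost all pairs $y,y'\in\mathcal D$, and by continuity for all pairs. So $\mathcal D$ contains at most one critical point. If $\dim S=0$, then $D^2f_0=H'$ and that point is a local minimum.

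By Claim~\ref{cl:stationary}, only $O(m^{n-1})$ critical points are not local minima. As the compact sublevel sets of $f_0$ grow, each local minimum creates a component. Components merge only at critical points of index one, each of which reduces their number by at most one. Since $\Omega$ is connected, $|Y|\le1+O(m^{n-1})$.

Finally, the points of $Y$ are arbitrarily close to distinct stationary points. Full rank of an evaluation matrix is an open condition, so Claim~\ref{cl:stationary} gives $E(Y)=O(m)$.
\end{proof}

From now on the workspace is again arbitrary. We fix $c$ and $\mu$ as in Claim~\ref{cl:base}, and also as in Claim~\ref{cl:count} if the workspace is cusp-free.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Connecting the Local Minima to the Target}\label{sec:chain}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
This section joins the points of $Y$ to the target by a path and replaces the path by a chain of $N$ closed algebraic curves. It then describes the whole chain by polynomials of degree $O(N^{1/(n-1)})$.

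\subsection{A Path with Few Arcs}
Choose small generic numbers $\epsilon_i>0$ so that $Y\cup\{p_d\}$ lies in one component $K$ of $\{\beta_i\ge\epsilon_i\text{ for all }i\}$. The set $K$ is a compact subset of $\Omega$. Put $M_I=\{\beta_i=\epsilon_i\text{ for }i\in I\}$. By Sard's theorem and a dimension count, the gradients $\nabla\beta_i$, $i\in I$, are independent on $M_I$, and $M_I$ misses $\Sigma$ when $|I|=n$. In particular, at most $n$ constraints are active at any point. Let $V$ be the number of \emph{vertices} of $K$, the points where exactly $n$ are active.

\begin{claim}\label{cl:vertices}
For every $\varepsilon>0$, $V=O(m^{n-1+\varepsilon})$. Under the hypotheses of Theorem~\ref{thm:main}\textup{(b)}, and for small enough $\epsilon_i$, $V=O(m^{n-1})$.
\end{claim}
\begin{proof}
The single-cell theorem states that one cell in an arrangement of $O(m)$ algebraic hypersurface patches of bounded description complexity, in general position in $\R^n$, has $O(m^{n-1+\varepsilon})$ faces of all dimensions. It is due to Halperin and Sharir~\cite{HS} for $n=3$ and to Basu~\cite{Basu} for general $n$. The interior of the connected manifold with corners $K$ is one cell in the arrangement of the patches that make up the surfaces $\{\beta_i=\epsilon_i\}$. Its vertices are transversal intersections away from the patch boundaries. A small perturbation of the patches to general position preserves them, and also preserves paths from them to a fixed interior point. This proves the first bound.

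Suppose that no point of $\F$ belongs to $n$ internal obstacles. By compactness, for small $\epsilon_i$ the index $0$ is active at every vertex. There are $O(m^{n-1})$ such active sets, and each gives $O(1)$ vertices.

For spheres, the lift $x\mapsto(x,\|x\|^2)$ turns the constraints into $m+1$ half-spaces in $\R^{n+1}$. Each vertex lifts to a point on an edge of their intersection, and an edge meets the paraboloid at most twice. By the upper bound theorem~\cite{McMullen} there are $O(m^{\lfloor(n+1)/2\rfloor})$ edges, and $\lfloor(n+1)/2\rfloor\le n-1$.
\end{proof}

\begin{claim}\label{cl:path}
There is a closed path in $\Omega$, based at $p_d$, that visits every point of $Y$ and consists of $O(|Y|+m^{n-1}+V)$ elementary arcs.
\end{claim}
\begin{proof}
After a generic rotation of coordinates, the height $x_1$ has finitely many critical points on each $M_I$, and hence $O(1)$ of them. Call a point of $K$ with active set $I$ a \emph{station} if it is critical for $x_1$ on $M_I$. There are $O(m^{n-1})+V$ stations.

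From any $y\in K$ we can \emph{descend} to a station along at most $n+1$ elementary arcs in $K\cap\{x_1\le y_1\}$. To see this, fix a closed ball $\mathbb B$ with $K$ in its interior, and let $I$ be the active set of $y$. Join $y$ by an elementary arc to a lowest point of its component of $M_I\cap\mathbb B\cap\{x_1\le y_1\}$. If no further constraint becomes active on this arc, its endpoint is a station. Otherwise, stop when this first happens and repeat with the larger active set.

Let $v$ be a station. In a small ball about $v$, the set $K\cap\{x_1<v_1\}$ is elementary, because only the active constraints matter there. For each of its $O(1)$ components whose closure contains $v$, take an elementary arc from $v$ into that component and then descend. This defines a graph on the stations that uses $O(m^{n-1}+V)$ arcs. We show that it is connected.

Color the stations by the components of the graph, and suppose that there are two colors. A nested intersection of compact connected sets is connected, so there is a least $t$ for which a component of $K_t=K\cap\{x_1\le t\}$ contains two colors. Each component $U$ of $K\cap\{x_1<t\}$ contains a station, by descent. It is path connected, so by minimality of $t$ its stations have one color. Give this color to $\overline U$.

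Near a point of $K$ at height $t$ that is not a station, $x_1$ and the active constraints are part of a $C^1$ coordinate system. Such a point therefore lies in exactly one set $\overline U$. A station at height $t$ is linked to every $U$ whose closure contains it, so it has the color of each such $U$. Thus the sets $\overline U$ and the stations at height $t$ form a finite closed cover of $K_t$ in which sets that meet have the same color. Every component of $K_t$ then has one color, a contradiction.

Attach the points of $Y\cup\{p_d\}$ to the graph by descent, and walk around a spanning tree.
\end{proof}

\subsection{A Chain of Algebraic Ovals}
A polynomial that vanishes on an arc also vanishes on its algebraic continuation, which may run into an obstacle. We therefore replace the arcs by closed curves.

An \emph{oval} is a set $C=\{x\in\R^n:\Phi(x)=0\}$ diffeomorphic to a circle, where $\Phi:\R^n\to\R^{n-1}$ is a polynomial map of degree $O(1)$ that has rank $n-1$ on $C$. It comes with a polynomial $\lambda$ of degree at most two whose restriction to $C$ has exactly two critical points, both nondegenerate. The minimum point is the \emph{exit}. For example, a round circle through $q$, with $\lambda=\|x-q\|^2$, is an oval with exit $q$.

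\begin{claim}\label{cl:oval}
An oriented elementary arc can be cut into $O(1)$ subarcs with the following property. Every neighborhood of a subarc contains an oval whose exit is arbitrarily close to the final endpoint, and which passes arbitrarily close to the initial endpoint. The degree bound does not depend on the required closeness.
\end{claim}
\begin{proof}
After $O(1)$ cuts and a permutation of coordinates, each open subarc is a graph over an interval $t_0<t<t_1$ of $t=x_1$. We may also assume that it satisfies equations $P_i(t,x_i)=0$, $2\le i\le n$, where $P_i$ is irreducible, has degree $O(1)$, and involves $x_i$. For $1\le k\le\deg_{x_i}P_i$, the derivative $\partial_{x_i}^kP_i$ is coprime to $P_i$. After $O(1)$ more cuts, all these derivatives have constant nonzero signs on each subarc.

The algebraic set $X=\{P_2=\dots=P_n=0\}$ has finite fibers over $t$, so it has dimension one. By Thom's lemma~\cite{BCR}, a real root of a polynomial is determined by the signs of the derivatives at that root. Hence the open subarc is defined in $X$ by $O(1)$ strict inequalities of degree $O(1)$.

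The Br\"ocker--Scheiderer theorem~\cite[Section~6.5]{BCR} states that, over any real closed field, a finite system of strict polynomial inequalities on an algebraic set of dimension $r\ge1$ is equivalent to a system of $r$ such inequalities. So the subarc equals $X\cap\{g>0\}$ for one polynomial $g$. We may take $\deg g=O(1)$. Indeed, for data of bounded size, ``$\dim X=1$ and no $g$ of degree at most $k$ works'' is a first-order condition on the coefficients. If it were satisfiable for every $k$, the compactness theorem of first-order logic would give a counterexample to the Br\"ocker--Scheiderer theorem over some real closed field.

Put $G=g-\tau(1+\|x\|^2)^{\deg g}$ with $\tau>0$. The set $\{G\ge0\}$ is compact. On the subarc, $g/(1+\|x\|^2)^{\deg g}$ is a positive semialgebraic function of $t$ that tends to zero at both ends, so its derivative is nonzero near both ends. For small $\tau$, therefore, $X\cap\{G\ge0\}$ is a slightly shorter closed subarc, on which $G$ is positive except for simple zeros at the endpoints. Define
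\[
C=\{P_2=\dots=P_{n-1}=0,\quad P_n^2=\rho^2G\}.
\]
By compactness, $C$ lies in any given neighborhood of the closed subarc once $\rho>0$ is small. There $(t,P_2,\dots,P_n)$ are coordinates. With $P_n=\rho y$, the last equation reads $y^2=G(t,0,\dots,0,\rho y)$, and $y$ is bounded. At $\rho=0$ this is a regular closed plane curve on which $t$ has exactly two critical points, both nondegenerate. The same holds for small $\rho$. Take $\lambda=\pm t$ according to the orientation.
\end{proof}

A \emph{chain} is a sequence of ovals $C_1,\dots,C_N\subset\Omega$, $N\ge2$, with data $\Phi_j,\lambda_j$ and exits $q_j$, such that:
\begin{enumerate}[label=(C\arabic*),itemsep=1pt]
\item Nonconsecutive ovals are disjoint. For $j<N$ we have $C_j\cap C_{j+1}=\{q_j\}$, the two tangent lines at $q_j$ differ, and $q_j$ is not critical for $\lambda_{j+1}|_{C_{j+1}}$.
\item $q_N=p_d$, and both $\lambda_N$ and $\nabla\lambda_N$ vanish at $p_d$.
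\end{enumerate}
The points $q_1,\dots,q_{N-1}$ are the \emph{junctions}. The chain \emph{fits} a function $f$ if:
\begin{enumerate}[label=(C\arabic*),start=3]
\item Every local minimum of $f$ is a junction, no other critical point of $f$ lies on the chain, and at each remaining junction $\nabla f$ has a nonzero component along at least one of the two tangent lines.
\end{enumerate}

\begin{claim}\label{cl:chain}
Some chain with $N=O(|Y|+m^{n-1}+V)$ fits $f_0$.
\end{claim}
\begin{proof}
Apply Claim~\ref{cl:oval} to the path of Claim~\ref{cl:path}, using a separate oval for each traversal of a subarc. Since $n\ge3$, small generic translations make these ovals disjoint from one another, from $p_d$, and from the critical points of $f_0$. On each oval choose an entry point that is near the initial endpoint of its subarc and is not critical for its function $\lambda$.

Join each exit to the next entry by a small round circle. For each $a\in Y$, at one visit of the path to $a$, use two circles instead, the first ending at $a$ and the second starting there. Join the last exit to $p_d$ by one more circle.

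Choose the circles one at a time. The circles through two prescribed points $q\ne q'$ with diameter less than $2\|q-q'\|$ lie in $\Omega$ if the approximations above are close enough. They form a family of dimension $n-1\ge2$, parametrized by the tangent line at either point. A third point determines the circle. So the circles that meet an existing curve, a critical point or $p_d$ outside $\{q,q'\}$ form a set of dimension at most one. The conditions on tangent lines in (C1) and (C3), and the condition that $q,q'$ are not antipodal, also exclude only sets of dimension less than $n-1$. Choose any remaining circle, with $\lambda=\|x-q'\|^2$.
\end{proof}

\subsection{Polynomial Encoding of the Chain}
Multiplying the equations of all the ovals would give degree $O(N)$. A small perturbation allows a much lower degree.

An oval lies on an irreducible complex algebraic curve of degree $d_0=O(1)$. By B\'ezout's theorem, a polynomial of degree at most $e$ that vanishes at $d_0e+1$ of its points vanishes on the whole oval. These polynomials have $\binom{e+n}{n}$ coefficients. Hence any $k\ge1$ ovals lie in the zero set of a nonzero polynomial of degree at most
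\[
e(k)=\big\lceil(n!\,(d_0+1)k)^{1/(n-1)}\big\rceil .
\]
For a nonempty set $\mathcal G$ of ovals, let $\mathcal B(\mathcal G)$ be the common real zero set of all polynomials of degree at most $e(|\mathcal G|)$ that vanish on these ovals. Then $\dim\mathcal B(\mathcal G)\le n-1$. Call a family of ovals \emph{spread} if
\[
\mathcal B(\mathcal G_0)\cap\dots\cap\mathcal B(\mathcal G_n)=\emptyset
\]
for all pairwise disjoint nonempty subfamilies $\mathcal G_0,\dots,\mathcal G_n$.

\begin{claim}\label{cl:perturb}
There are a polynomial $W$ of degree at most $2E(Y)+1$ and a chain of $N$ ovals that fits $f_1=f_0+W$, such that the odd-numbered ovals form a spread family and so do the even-numbered ovals. The function $f_1$ is positive, and its critical points are nondegenerate minima and saddles off $\Sigma$.
\end{claim}
\begin{proof}
We first show that any finite family becomes spread when each oval is moved by its own invertible affine map, for almost every choice of maps. Fix disjoint subfamilies $\mathcal G_0,\dots,\mathcal G_n$. Translating all ovals of $\mathcal G_k$ by $\tau_k$ translates $\mathcal B(\mathcal G_k)$ by $\tau_k$. The tuples $(\tau_0,\dots,\tau_n)$ for which these $n+1$ sets have a common point form a set of dimension at most
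\[
n+(n+1)(n-1)<n(n+1).
\]
The set of bad tuples of affine maps is semialgebraic, and by Fubini's theorem it has measure zero.

Start with the chain of Claim~\ref{cl:chain}. Let $\Lambda$ be the vector space of tuples of affine maps $(\alpha_1,\dots,\alpha_N)$ with $\alpha_j(q_j)=\alpha_{j+1}(q_j)$ for $j<N$. An affine map can take any prescribed values at two distinct points. So the projections of $\Lambda$ to the odd-numbered maps and to the even-numbered maps are both surjective. Consequently both families are spread for almost every tuple in $\Lambda$.

Choose such a tuple close to the identity, and compose all its maps with one small translation so that $\alpha_N(p_d)=p_d$. The ovals $\alpha_j(C_j)$, with functions $\lambda_j\circ\alpha_j^{-1}$, still satisfy (C1) and (C2).

Each junction $a\in Y$ has moved to a nearby point $a'$. The moved points have Lagrange interpolation polynomials $e_a$ of degree at most $E(Y)$, which can be kept bounded as the perturbation tends to zero. Put
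\[
W(x)=-\sum_{a\in Y}e_a(x)^2\,\nabla f_0(a')\cdot(x-a').
\]
Then $\nabla f_1(a')=0$, and $W$ tends to zero with the perturbation. By the implicit function theorem and the first part of Claim~\ref{cl:stable}, $f_1$ has exactly one critical point near each critical point of $f_0$, of the same index, and no others. Its minima are therefore the points $a'$. The remaining requirements are open conditions.
\end{proof}

Fix this chain, and write $\mathcal C=C_1\cup\dots\cup C_N$.

\begin{claim}\label{cl:cut}
The union of any set of ovals of the chain is exactly the real zero set of a sum of squares of polynomials of degree $O(N^{1/(n-1)})$.
\end{claim}
\begin{proof}
Take $k$ ovals of a spread family and a point $x$ on none of them. We construct a polynomial of degree $O(k^{1/(n-1)})$ that vanishes on them but not at $x$. If $k\le4n$, choose for each oval a component of $\Phi_j$ that is nonzero at $x$, and multiply.

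Otherwise, split the ovals into $4n$ nonempty groups of size at most $k/(2n)$. The point $x$ belongs to $\mathcal B(\mathcal G)$ for at most $n$ of the groups. For each other group, take a polynomial of degree at most $e(k)$ that vanishes on the group but not at $x$. The exceptional groups contain at most $k/2$ ovals in total, and we treat their union recursively. The product has degree
\[
O\Big(1+\sum_{i\ge0}(k/2^i)^{1/(n-1)}\Big)=O(k^{1/(n-1)}).
\]
For an arbitrary set of ovals of the chain, multiply the polynomials obtained for its odd and even members. Thus the polynomials of a suitable degree $O(N^{1/(n-1)})$ that vanish on the union have no other common zero. Sum the squares of a basis of this space.
\end{proof}

Add constants to $\lambda_{N-1},\dots,\lambda_1$ in turn so that $\lambda_j(q_j)=\lambda_{j+1}(q_j)$ at all junctions.

\begin{claim}\label{cl:encode}
There are a polynomial $\Gamma\ge0$ with zero set $\mathcal C$, and a rational function $h$ with everywhere positive denominator, both of degree $O(N^{1/(n-1)})$, such that:
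\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item At each point of $\mathcal C$ other than a junction there are centered smooth coordinates $(t,z)\in\R\times\R^{n-1}$ with $\Gamma=\|z\|^2$.
\item At each junction $q_j$ there are centered smooth coordinates $(s,t,z)\in\R^2\times\R^{n-2}$ in which $C_j$ is the $s$-axis, $C_{j+1}$ is the $t$-axis, and $\Gamma=s^2t^2+\|z\|^2$.
\item $h=\lambda_j$ on $C_j$ for every $j$, and both $h$ and $\nabla h$ vanish at $p_d$.
\end{enumerate}
\end{claim}
\begin{proof}
\emph{Gluing at a junction.} Let $\Psi$ consist of $\Phi_j$ and one component of $\Phi_{j+1}$, chosen so that $D\Psi(q_j)$ is invertible. Write $\Psi(x)=M(x)(x-q_j)$ with a polynomial matrix $M$, and put $u_j=\det M$. Then $u_j(q_j)\ne0$. Multiplying by the adjugate of $M$ gives
\[
u_j(x)(x-q_j)=X(x)+X'(x),
\]
where the polynomial map $X$ vanishes on $C_j$ and $X'$ vanishes on $C_{j+1}$. Given polynomials $g,g'$ of degree $O(1)$ that agree at $q_j$, write $g-g'=v(x)\cdot(x-q_j)$ and define
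\[
[g,g']=u_jg-v\cdot X=u_jg'+v\cdot X' .
\]
This polynomial has degree $O(1)$. It equals $u_jg$ on $C_j$ and $u_jg'$ on $C_{j+1}$.

Let $\omega$ be a vector normal to both ovals at $q_j$. Choose linear combinations $g$ of the components of $\Phi_j$, and $g'$ of those of $\Phi_{j+1}$, both with gradient $\omega$ at $q_j$. Then $v(q_j)=0$, so $[g,g']$ vanishes on both ovals and has gradient $u_j(q_j)\omega$ at $q_j$. Let $\mathcal T_j$ consist of these polynomials for $n-2$ independent normals $\omega$, together with all products of a component of $\Phi_j$ and a component of $\Phi_{j+1}$.

\emph{The polynomial $\Gamma$.} Let $Z_j$ be the sum of squares given by Claim~\ref{cl:cut} for all ovals except $C_j$. Let $Z_j'$ be the one for all ovals except $C_j$ and $C_{j+1}$. Put
\[
\Gamma=\sum_{j<N}Z_j'\sum_{\Theta\in\mathcal T_j}\Theta^2 .
\]
This is a sum of squares of polynomials that vanish on $\mathcal C$, and it is positive off $\mathcal C$.

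Near a point of $C_j$ that is not a junction, $\Gamma\ge\kappa\|\Phi_j\|^2$. In coordinates with $z=\Phi_j$ we thus have $\Gamma=z^THz$, with $H$ smooth and positive definite. Replacing $z$ by $H^{1/2}z$ proves (i).

At $q_j$, choose coordinates in which the two ovals are the $s$-axis and the $t$-axis. Every smooth function that vanishes on both axes has the form $a_0\,st+a\cdot z$ with smooth coefficients. So $\Gamma$ is a positive semidefinite quadratic form in $(st,z)$ with smooth coefficients. At the origin, the $n-2$ glued polynomials have independent vectors $a$, and one of the products has $a=0$ and $a_0\ne0$. Since $Z_j'(q_j)>0$, the form is positive definite there. Completing the square gives
\[
\Gamma=(rs)^2t^2+\|H^{1/2}(z+st\,y)\|^2,
\]
with a smooth function $r>0$, a smooth vector $y$, and a smooth positive definite matrix $H$. The coordinates $(rs,\ t,\ H^{1/2}(z+st\,y))$ prove (ii).

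\emph{The function $h$.} Put
\[
h=\frac{\sum_{j\le N}Z_j\lambda_j+\gamma_d\sum_{j<N}Z_j'u_j\,[\lambda_j,\lambda_{j+1}]}{\sum_{j\le N}Z_j+\gamma_d\sum_{j<N}Z_j'u_j^2}.
\]
The first sum in the denominator is positive except at the junctions, where the second term is positive. On $C_j$, each term of the numerator is $\lambda_j$ times the corresponding term of the denominator. Finally, $\lambda_N$, $\gamma_d$ and the polynomials $Z_j$ with $j<N$ all vanish to second order at $p_d$. This proves (iii).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Ensuring a Unique Minimum at the Target}\label{sec:unique}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
It remains to choose $\delta$, $\eta$ and $w$ in Eq.~\eqref{eq:phi}, in this order. None of these choices increases the degree bound. Local computations use the coordinates of Claim~\ref{cl:encode}.

\subsection{Critical Points off the Chain}
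\begin{claim}\label{cl:valley}
For small $\delta>0$, every critical point of $f_2=f_1\Gamma/(\Gamma+\delta)$ in $\Omega\setminus\mathcal C$ is a robust saddle.
\end{claim}
\begin{proof}
Write $\log f_2=g+\chi$, where $g=\log f_1$ and $\chi=\log(\Gamma/(\Gamma+\delta))$. With $\theta=\delta/(\Gamma+\delta)\in(0,1)$,
\begin{equation}\label{eq:chi}
\nabla\chi=\frac\theta\Gamma\nabla\Gamma,\qquad
D^2\chi=\frac\theta\Gamma\left[D^2\Gamma-(2-\theta)\frac{\nabla\Gamma\nabla\Gamma^T}{\Gamma}\right].
\end{equation}
The first and second derivatives of $g$ are bounded near $\mathcal C$. We show that every point of $\mathcal C$ has a neighborhood in which the claim holds for all $\delta$.

\emph{A point that is not a junction.} Here $\Gamma=\|z\|^2$, and $\nabla g\ne0$ by (C3). At a nearby critical point $2\theta/\|z\|=\|\nabla g\|\ge\kappa$. By Eq.~\eqref{eq:chi}, the second derivative of $\chi$ in the unit direction $(0,z/\|z\|)$ is at most $-2\theta/\|z\|^2\le-\kappa/\|z\|$. Since $n-1\ge2$, there is a unit direction $(0,\zeta)$ with $\zeta\perp z$. In that direction the second derivative is $2\theta/\|z\|^2\ge\kappa/\|z\|$. In a small neighborhood both values dominate $D^2g$.

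\emph{A junction that is a minimum of $f_1$.} The radial derivative $s\partial_s+t\partial_t+z\cdot\partial_z$ of $g$ is positive in a punctured neighborhood, because the minimum is nondegenerate. The radial derivative of $\chi$ is $(\theta/\Gamma)(4s^2t^2+2\|z\|^2)\ge0$. So there are no nearby critical points off $\mathcal C$.

\emph{Any other junction.} By (C3), $\|(\partial_sg,\partial_tg)\|$ is bounded below nearby. Consider a critical point, and assume by symmetry that $|s|\le|t|$. Since $\|(\partial_s\Gamma,\partial_t\Gamma)\|\le3|s|t^2$, the equations for $s$ and $t$ give
\[
s\ne0,\qquad \frac\theta\Gamma\ge\frac{\kappa}{|s|t^2}.
\]
The equation for $z$ then gives $\|z\|=O(|s|t^2)$, so $\Gamma=s^2t^2(1+O(t^2))$. In a small neighborhood, Eq.~\eqref{eq:chi} yields
\[
\partial_s^2\chi\le-\frac{\theta t^2}{\Gamma}\le-\frac\kappa{|s|},\qquad
\partial_{z_1}^2\chi\ge\frac\theta\Gamma\ge\frac\kappa{|s|t^2}.
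\]
Again both values dominate $D^2g$.

Cover $\mathcal C$ by finitely many of these open neighborhoods. On the rest of $\Omega$, the critical points of $g$ are nondegenerate saddles, and $\chi$ tends to zero uniformly with two derivatives as $\delta\to0$. Claim~\ref{cl:stable} completes the proof.
\end{proof}

\subsection{Critical Points near the Chain}
Fix $\delta$. The function $f_2$ vanishes on $\mathcal C$ and has no other local minima. The next step leaves only the target.

\begin{claim}\label{cl:tilt}
For small $\eta>0$, the function $f_3=f_2+\eta h$ has a minimum of value zero at $p_d$, with positive definite Hessian. It is positive elsewhere in $\Omega$, and all its other critical points are robust saddles.
\end{claim}
\begin{proof}
Write $f_3=U\Gamma+\eta h$, where $U=f_1/(\Gamma+\delta)$ is positive and has a locally Lipschitz gradient. We examine a small neighborhood of each point of $\mathcal C$, chosen independently of $\eta$.

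\emph{The target.} Here $\Gamma=\|z\|^2$, $\nabla h(0)=0$ and $\partial_t^2h(0)>0$. Hence
\[
(t\partial_t+z\cdot\partial_z)f_3\ge\kappa\|z\|^2+\eta\big(\kappa t^2-O(\|z\|^2)\big).
\]
For small $\eta$ this is positive except at the origin, so $p_d$ is the only nearby critical point. The Hessian at $p_d$ exists even if $p_d\in\Sigma$, because $\Gamma$ vanishes to second order there. It equals $UD^2\Gamma+\eta D^2h$, which is positive definite for small $\eta$.

\emph{Any other point that is not a junction.} At a nearby critical point, the equation for $z$ reads $2Uz+O(\|z\|^2)+O(\eta)=0$. So $\|z\|=O(\eta)$. If $\partial_th(0)\ne0$, then $\partial_tf_3=O(\eta^2)+\eta\,\partial_th\ne0$, and there is no critical point. Otherwise the center of the chart is the nondegenerate maximum of $\lambda_j$ on its oval. Near any critical point we then have $\partial_t^2f_3\le O(\eta^2)-\kappa\eta$ and $\partial_{z_1}^2f_3\ge\kappa$, so that point is a robust saddle.

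\emph{A junction.} The origin is the exit of the incoming oval, so $\partial_sh(0)=0$ and $a=\partial_s^2h(0)>0$. By (C1), $\partial_th(0)\ne0$. Suppose that there is a nearby critical point. The equation for $z$ gives $\|z\|=O(s^2t^2+\eta)$, so $\Gamma=O(s^2t^2+\eta^2)$. The equation for $t$ is
\[
2Us^2t+\eta\,\partial_th=O(s^2t^2+\eta^2).
\]
It follows that $\eta\asymp s^2|t|$. In particular $s\ne0$, $\Gamma=O(s^2t^2)$ and $\|z\|=O(|t|)$. Since $\partial_sh=as+O(s^2+|t|+\|z\|)$, the equation for $s$ becomes
\[
s\,(2Ut^2+a\eta)=O(s^2t^2+\eta s^2+\eta|t|)=O\big(s^2(t^2+\eta)\big).
\]
The left side has absolute value at least $\kappa|s|(t^2+\eta)$. This is impossible for small $|s|$, so there is no critical point near a junction.

Cover $\mathcal C$ by finitely many of these neighborhoods, and apply Claims~\ref{cl:stable} and~\ref{cl:valley} on the rest of $\Omega$. All critical points other than $p_d$ are then robust saddles. Since $f_3\to\infty$ at $\partial\Omega$, it attains a global minimum, and it can do so only at $p_d$.
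\end{proof}

\subsection{Nondegeneracy, Admissibility and Degree}
\begin{claim}\label{cl:morse}
For almost every sufficiently small $w\in\R^n$, the critical points of $\hat\varphi=(1+w\cdot x)f_3$ other than $p_d$ are finitely many nondegenerate saddles off $\Sigma$.
\end{claim}
\begin{proof}
These points are the zeros in $\Omega\setminus\{p_d\}$ of
\[
G(x,w)=\nabla\log f_3(x)+\frac{w}{1+w\cdot x}.
\]
The norm of the first term tends to infinity at $\partial\Omega$ by Claim~\ref{cl:stable}, and at $p_d$ by Claim~\ref{cl:tilt}. For small $w$ the zeros therefore lie in a fixed compact subset of $\Omega\setminus\{p_d\}$. By Claim~\ref{cl:stable} they are robust saddles.

Each $x$ is a zero for at most one $w$. So the vectors $w$ that produce a zero on $\Sigma$ form a semialgebraic set of dimension less than $n$. Off $\Sigma$ the map $G$ is smooth, and $\partial_wG$ is invertible for small $w$. By the parametric form of Sard's theorem, all zeros are nondegenerate for almost every such $w$. They are isolated in a compact set, hence finite in number.
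\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $\hat\varphi$ of Claim~\ref{cl:morse} is the one in Eq.~\eqref{eq:phi}. Write $h=h_1/h_2$ with $h_2>0$. Then $\hat\varphi=(A+B\beta)/(Q\beta)$, where
\begin{gather*}
A=\mu(1+w\cdot x)\Gamma h_2,\qquad Q=(\Gamma+\delta)h_2,\\
B=(1+w\cdot x)\big[(\ell+W)\Gamma h_2+\eta(\Gamma+\delta)h_1\big].
\end{gather*}
So $\psi=\hat\varphi/(1+\hat\varphi)$ has the form of Eq.~\eqref{eq:psi}. In $\Omega$ its denominator is $Q\beta(1+\hat\varphi)>0$, and $0\le\psi<1$. On $\partial\Omega$ the numerator and denominator both equal $A$, which is positive because $\mathcal C\subset\Omega$. This gives properties 1 and 4 of a navigation function. Properties 2 and 3 follow from Claims~\ref{cl:tilt} and~\ref{cl:morse}, since $y\mapsto y/(1+y)$ has positive derivative.

By Claims~\ref{cl:chain}, \ref{cl:perturb} and~\ref{cl:encode}, the degrees of $A,B,Q$ are
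\[
O\Big(E(Y)+\big(|Y|+m^{n-1}+V\big)^{1/(n-1)}\Big).
\]
Claims~\ref{cl:base}, \ref{cl:count} and~\ref{cl:vertices} give the following orders, which prove the four bounds.
\[
\begin{array}{c|ccc|c}
\text{case}&|Y|&E(Y)&V&\text{degree}\\ \hline
\text{(a)}&m^{n-1}&m&m^{n-1+\varepsilon}&m^{1+\varepsilon}\\
\text{(b)}&m^{n-1}&m&m^{n-1}&m\\
\text{(c)}&m^{n}&m&m^{n}&m^{n/(n-1)}\\
\text{(d)}&m^{2n}&m^{n+1}&m^{n}&m^{n+1}
\end{array}
\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Spherical Robot Navigation}\label{sec:robot}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
For a spherical robot of radius $R\in(0,r_0)$, the admissible centers are described by Eq.~\eqref{eq:catalog} with radii $r_0-R$ and $r_i+R$. We may also let $T_i$ be any convex polyhedron with a bounded number of faces, with $r_i\ge0$, because its squared distance function is $C^1$ and piecewise quadratic of bounded complexity.

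In~\cite{LR}, the new intersections created by this expansion lead to spacing rules and to enlarged ball joints, which remove some feasible starting positions. Theorem~\ref{thm:main} applies to the exact set of centers that can reach the target with positive clearance, for every $R$. The nearly linear bound holds for all but finitely many radii.

\begin{claim}
Fix a spherical room and any arrangement of $m$ such obstacles. For all but finitely many $R\in(0,r_0)$, the expanded workspace is cusp-free for every free target. It then has a navigation function of degree $O(m^{1+\varepsilon})$, with a constant independent of $R$.
\end{claim}
\begin{proof}
Put $d_0(x)=r_0-\|x\|$ and $d_i(x)=\operatorname{dist}(x,T_i)-r_i$. The $i$-th expanded constraint is active exactly where $d_i=R$. At such a point $d_i$ is $C^1$, and $\nabla d_i$ is a positive multiple of $\nabla\beta_i$.

The pairs $(x,R)$ with $\min_id_i(x)=R$ at which Eq.~\eqref{eq:cusp} has no solution form a semialgebraic set. If infinitely many radii occurred in it, semialgebraic choice would give a $C^1$ curve $x(R)$ of such points on an interval, with a fixed active set. Differentiating $d_i(x(R))=R$ gives $\nabla d_i\cdot x'(R)=1$ for every active $i$. Then $\xi=x'(R)$ solves Eq.~\eqref{eq:cusp}, a contradiction. Theorem~\ref{thm:main}(a) gives the degree bound.
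\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:conclusions}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Every bounded 3-D workspace with spherical and cylindrical obstacles has a navigation function that is rational in the position and the obstacle product, with degree polynomial in the number of obstacles. No restriction on angles, radii, tangencies or multiple intersections is needed. Without cusps the degree is nearly linear. It is linear, and hence of optimal order, if in addition the obstacles are spherical or meet only in pairs.

We have not determined whether linear degree suffices for every arrangement, and the constants in our bounds have not been estimated. The valley around the chain can also be very narrow. Bounding the coefficients and the travel time in terms of the clearance remains open, and would be needed for a practical controller.

\end{document}
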